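\documentclass[11pt]{article}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\E}{\mathbb E}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tree}{\mathcal T}
\newcommand{\node}{\mathbf v}
\newcommand{\wbar}{\overline w}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Pruning by Size: a Short Proof of the Adaptive Rate\\
of Aggregated Mondrian Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Aggregated Mondrian Forests (AMF) is an online algorithm which mixes all the
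  prunings of a random tree using exponential weights. Mourtada, Ga\"iffas and
  Scornet proved that it estimates a H\"older regression function of unknown
  smoothness at the minimax rate, up to a logarithmic factor. Their proof stops
  the Mondrian process at a fixed time, and imports two results on the resulting
  partition: one on the number of cells, and one on their diameter. We give a
  short proof which needs neither. We stop splitting a cell once all its sides
  are small, so that the diameter is bounded by definition, and we count the
  cells with one explicit potential function. The continuous-time theory of the
  Mondrian process plays no role. A few more lines recover the oracle inequality
  for time prunings, with its original constant.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The setting of this paper is \emph{online regression}. Independent copies
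$(x_1,y_1),(x_2,y_2),\dots$ of a random pair $(x,y)\in[0,1]^d\times[-B,B]$ are
revealed one at a time, and a prediction function $\wh f_t$ is built from the
first $t-1$ of them. The \emph{risk} of a function $g$ is
$R(g)=\E[(g(x)-y)^2]$, and the \emph{regression function}
$f^*=\E[y\,|\,x=\cdot\,]$ satisfies
\begin{equation}
  \label{eq:excess}
  R(g)-R(f^*)=\E[(g(x)-f^*(x))^2].
\end{equation}
The main theorem of \citet[Theorem~2]{amf} states that their algorithm AMF
achieves the rate $(\log n/n)^{2\beta/(d+2\beta)}$ when $f^*$ is
$\beta$-H\"older, without knowing $\beta\in(0,1]$. Our contributions are the
following.
\begin{itemize}
\item We prove this theorem \emph{from the definitions alone}, for the same
  estimator and under the same assumptions (Theorem~\ref{thm:rate}). In
  particular, $d$ and the law of $x$ are arbitrary.
\item The simplification comes from comparing AMF with a different subtree, the
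  \emph{size pruning}. The two geometric results used so far, and the theory
  behind them, are replaced by one inequality about a single split of a single
  box (Proposition~\ref{prop:size}).
\item The same computation gives the other theorem of \citet{amf}, an oracle
  inequality for \emph{time prunings} (Theorem~\ref{thm:oracle}), although the
  rate no longer depends on it.
\end{itemize}

\subsection{Mondrian partitions}

Let $C$ be a box with side lengths $u_1,\dots,u_d$, and put $|C|=u_1+\dots+u_d$.
To \emph{split} $C$, choose a coordinate $j$ with probability $u_j/|C|$ and cut
the $j$-th side at a uniform point; this produces two boxes $C_0$ and $C_1$.
Start from $[0,1]^d$ and split every box obtained, with fresh randomness each
time. The outcome is the infinite \emph{Mondrian partition} $\Pi$
\citep{royteh}, which we take independent of the data. It attaches a \emph{cell}
$C_\node$ to each node $\node\in\{0,1\}^*$ of the complete binary tree.

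A \emph{subtree}, or \emph{pruning}, is a set $\tree$ of nodes which contains
the root, is closed under taking parents, and in which each node has zero or two
children. If $\tree$ is finite, the cells of its $K(\tree)$ leaves partition the
cube, and it has $|\tree|=2K(\tree)-1$ nodes. We have
\begin{equation}
  \label{eq:prior}
  \sum_{\tree\text{ finite}}2^{-|\tree|}=1,
\end{equation}
because the sum $s_k$ over subtrees of depth less than $k$ satisfies $s_0=0$ and
$s_{k+1}=(1+s_k^2)/2$, and therefore increases to $1$.

\subsection{Aggregation and prediction functions}

Let $\wh y_{\node,t}$ be the average of the labels $y_s$ with $s<t$ and
$x_s\in C_\node$, or $0$ if there are none. A finite subtree $\tree$ predicts
$\wh y_{\tree,t}(x)=\wh y_{\node,t}$, where $\node$ is its leaf whose cell
contains $x$. Its cumulative loss is
$L_t(\tree)=\sum_{s\leq t}(\wh y_{\tree,s}(x_s)-y_s)^2$. With $\eta=1/(8B^2)$,
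AMF predicts
\begin{equation}
  \label{eq:amf}
  \wh f_t(x)=\frac1{Z_{t-1}}\sum_{\tree}2^{-|\tree|}e^{-\eta L_{t-1}(\tree)}\,
  \wh y_{\tree,t}(x),
  \qquad
  Z_t=\sum_{\tree}2^{-|\tree|}e^{-\eta L_t(\tree)},
\end{equation}
both sums running over finite subtrees. The estimator under study is the
\emph{online to batch conversion} $\wt f_n=\wh f_{I_n}$, where $I_n$ is uniform
on $\{1,\dots,n\}$ and independent of everything else. A forest averages several
such trees. By convexity of the risk, the bounds of Theorems~\ref{thm:rate}
and~\ref{thm:oracle} pass from one tree to the forest.

\begin{remark}
  Our proofs use only~\eqref{eq:amf}. For completeness, we recall why Context
  Tree Weighting \citep{ctw,helmbold} computes this function. Fix $t$ and $x$,
  and let
  $w_\node=\exp(-\eta\sum_{s<t:\,x_s\in C_\node}(\wh y_{\node,s}-y_s)^2)$.
  The weight of $\tree$ in~\eqref{eq:amf} is $2^{-|\tree|}$ times the product of
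  the $w_\node$ over its leaves. Let $\wbar_\node$ be the total weight of the
  finite subtrees rooted at $\node$ and, if $x\in C_\node$, let $\wt y_\node$ be
  their weighted mean prediction at $x$. Such a subtree either stops at $\node$
  or continues in both children, so that
  \[
    \wbar_\node=\tfrac12w_\node+\tfrac12\wbar_{\node0}\wbar_{\node1},
    \qquad
    \wbar_\node\wt y_\node=\tfrac12w_\node\wh y_{\node,t}
    +\tfrac12\wbar_{\node0}\wbar_{\node1}\wt y_{\node a}
    \quad\text{if }x\in C_{\node a}.
  \]
  If $C_\node$ holds at most one distinct point among $x_1,\dots,x_{t-1},x$, all
  these subtrees have the same product and the same prediction, and
  \eqref{eq:prior} gives $\wbar_\node=w_\node$ and
  $\wt y_\node=\wh y_{\node,t}$. These are the recursions and the initial values
  used by \citet{amf}.
\end{remark}

\subsection{Related previous works}

\paragraph{Geometry of Mondrian partitions.}
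\citet{amf} compare AMF with the partition $\Pi_\lambda$ reached at time
$\lambda$ by the continuous-time Mondrian process. They quote two results of
\citet[Proposition~2 and Corollary~1]{mgs20}: this partition has
$(1+\lambda)^d$ cells on average, and the cell of a given point has mean squared
diameter at most $4d/\lambda^2$. The first is proved by a coupling with a
modified process, and the second by finding the exact law of the cell. Behind
them stand two facts from \citet{royteh}, namely the stability of the process
under restriction to a sub-box and its Poisson description in dimension one.
\citet{mgs17} give a shorter proof of the bound $(e(1+\lambda))^d$ on the mean
number of splits. This is enough for the rate, but the restriction property and
the diameter bound are still needed. \citet{oreilly} obtain both kinds of
estimates for general split directions, using stationary tessellations.
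\citet[Theorem~1]{schreiber} identify the mean cell measure at a fixed time with
that of a Poisson hyperplane tessellation, by applying the generator of the
process to sums over cells. Our identity~\eqref{eq:drift} is this generator
evaluated on a product function.

\paragraph{Fragmentation.}
Stopping a fragmentation at a size threshold is a classical idea, see
\citet{dean} and \citet{janson}. There, the size is a mass which is shared among
the fragments. This covers Proposition~\ref{prop:size} for $d=1$, but the
longest side of a box is not such a mass when $d\geq2$. Counting the steps of a
random process by means of a potential with nonpositive drift is also standard,
in the spirit of \citet{foster}. To our knowledge, what is new here is the
potential~\eqref{eq:psi} and the use of size prunings in the analysis of AMF.

\paragraph{Aggregation.}
We claim no new idea in Lemma~\ref{lem:fixed}. It combines the usual analysis of
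exponential weights \citep{vovk,plg}, the variance of a sample mean, and online
to batch conversion \citep{ccg}. Mixtures over prunings were studied along these
lines by \citet{helmbold}, \citet{blanchard} and \citet{amf}.

\subsection{Organization of the paper}

Section~\ref{sec:theory} states the results, Section~\ref{sec:conclusion}
concludes, and Section~\ref{sec:proofs} contains the proofs. The whole proof of
the adaptive rate is in Sections~\ref{sub:proof-fixed}--\ref{sub:proof-rate}.

\section{Theoretical guarantees}
\label{sec:theory}

\subsection{Comparison with a pruning}

The price that AMF pays for competing with a subtree is proportional to its
number of leaves.

\begin{lemma}
  \label{lem:fixed}
  Fix a realization of $\Pi$, a finite subtree $\tree$ with $K$ leaves, and a
  function $g$ which is constant on each leaf cell of $\tree$. For every
  $n\geq1$,
  \begin{equation}
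    \label{eq:fixed}
    \E[R(\wt f_n)\,|\,\Pi]-R(g)
    \leq\frac{B^2}{n}\Big(8(2K-1)\log2+K(1+\log n)\Big)
    \leq B^2K\,\frac{13+\log n}{n}.
  \end{equation}
\end{lemma}

The subtree in Lemma~\ref{lem:fixed} may depend on $\Pi$ in any way. We may thus
take the smallest one whose leaf cells are all small.

\begin{definition}[Size pruning]
  For $h>0$, the \emph{size pruning} $\tree_h$ is grown from the root by keeping
  the split of a cell if and only if this cell has a side longer than $h$.
\end{definition}

A partition of the cube into boxes with sides at most $h$ has at least $h^{-d}$
elements. The size pruning attains this order on average.

\begin{proposition}
  \label{prop:size}
  The subtree $\tree_h$ is almost surely finite, and
  $\E[K(\tree_h)]\leq(1+16d/h)^d$.
\end{proposition}

\subsection{Adaptive minimax rates}

The main theorem follows by applying Lemma~\ref{lem:fixed} to $\tree_h$.

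\begin{theorem}
  \label{thm:rate}
  Assume that $|f^*(z)-f^*(z')|\leq H\|z-z'\|_2^\beta$ for all
  $z,z'\in[0,1]^d$, where $H>0$ and $\beta\in(0,1]$. For every $n\geq2$,
  \begin{equation}
    \label{eq:rate}
    \E[(\wt f_n(x)-f^*(x))^2]
    \leq\big((64d^3)^\beta H^2+20\cdot2^dB^2\big)
    \Big(\frac{\log n}{n}\Big)^{2\beta/(d+2\beta)}.
  \end{equation}
\end{theorem}

This is Theorem~2 of \citet{amf}, with an explicit constant in place of
$O(\cdot)$. The estimator uses neither $\beta$ nor $H$, and the exponent is the
minimax one \citep{stone}.

\begin{remark}
  The proof gives slightly more. Since \emph{every} leaf cell of $\tree_h$ is
  small, the conditional bound~\eqref{eq:conditional} below depends on the law
  of $(x,y)$ only through $B$, $H$ and $\beta$. Hence~\eqref{eq:rate} remains
  true if this law is chosen after seeing $\Pi$. In exchange, the constant in
  front of $H^2$ is larger by a factor $(4d)^{2\beta}$ than the one found inside
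  the original proof.
\end{remark}

\subsection{Oracle inequality for time prunings}

Let each cell $C$ wait, between its creation and its split, for an independent
exponential time with rate $|C|$. We now regard these times as part of $\Pi$.
The \emph{time pruning} $\Pi_\lambda$ consists of the nodes created by time
$\lambda$, the root being created at time $0$.

\begin{theorem}
  \label{thm:oracle}
  Let $n\geq2$ and $\lambda>0$. For every random function $g_\lambda$ which is
  constant on each leaf cell of $\Pi_\lambda$,
  \begin{equation}
    \label{eq:oracle}
    \E[R(\wt f_n)]-\E[R(g_\lambda)]\leq8B^2(1+\lambda)^d\,\frac{\log n}{n}.
  \end{equation}
\end{theorem}

This is Theorem~1 of \citet{amf}. The condition $n\geq2$, left implicit there,
is necessary: since $\wt f_1=0$, the inequality fails for $n=1$ and
$y=g_\lambda=B$.

\section{Conclusion}
\label{sec:conclusion}

AMF competes with all prunings at once, so its analysis is free to use the most
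convenient one. With the size pruning, the approximation error is immediate, and
all that must be known about the Mondrian partition is the mean effect of one
split on one function of the side lengths. Like the original theorems, our
results concern splits drawn in the whole cube. They do not cover the variant
used in practice, in which splits are restricted to the range of the data.

\section{Proofs}
\label{sec:proofs}

The results are proved in the order in which they were stated. None of the works
cited above is used.

\subsection{Proof of Lemma~\ref{lem:fixed}}
\label{sub:proof-fixed}

All expectations in this proof are conditional on $\Pi$.

\paragraph{From AMF to the subtree.}
Labels and predictions lie in $[-B,B]$, and $r\mapsto e^{-\eta r^2}$ is concave
on the interval $r^2\leq1/(2\eta)=4B^2$. Jensen's inequality for the
mixture~\eqref{eq:amf} thus gives
$Z_t/Z_{t-1}\leq\exp(-\eta(\wh f_t(x_t)-y_t)^2)$. We multiply over $t\leq n$
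and use $Z_0=1$ and $Z_n\geq2^{-(2K-1)}e^{-\eta L_n(\tree)}$, to get
\begin{equation}
  \label{eq:regret}
  \sum_{t=1}^n(\wh f_t(x_t)-y_t)^2\leq L_n(\tree)+8B^2(2K-1)\log2.
\end{equation}
Since $\wh f_t$ is independent of $(x_t,y_t)$, the left-hand side has
expectation $\sum_{t\leq n}\E[R(\wh f_t)]=n\,\E[R(\wt f_n)]$.

\paragraph{From the subtree to $g$.}
Take a leaf cell $C$ of positive probability, and condition on the set of steps
$t\leq n$ with $x_t\in C$. The labels at these steps are i.i.d., with a mean $m$
and a variance $\sigma^2$ such that $m^2+\sigma^2\leq B^2$. At a step preceded
by $k$ visits to $C$, the expected loss of $\tree$ is $\sigma^2+m^2$ if $k=0$,
and $\sigma^2+\sigma^2/k$ otherwise. That of $g$ is at least $\sigma^2$. The
differences add up to at most
$m^2+\sigma^2\sum_{k=1}^{n-1}1/k\leq B^2(1+\log n)$. Summing over the leaves,
\[
  \E[L_n(\tree)]\leq nR(g)+KB^2(1+\log n).
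\]
We conclude by taking expectations in~\eqref{eq:regret} and using
$16\log2+1\leq13$. \qed

\subsection{Proof of Proposition~\ref{prop:size}}
\label{sub:proof-size}

Given a continuous function $\psi>0$, let $\Psi(C)=\prod_{j}\psi(u_j)$ be the
\emph{potential} of a box $C$ with sides $u_1,\dots,u_d$. With probability
$u_j/|C|$ the split is along coordinate $j$. Each child then has a $j$-th side
uniform on $[0,u_j]$, and inherits the other sides. Therefore
\begin{equation}
  \label{eq:drift}
  \E[\Psi(C_0)+\Psi(C_1)]-\Psi(C)
  =\frac{\Psi(C)}{|C|}\sum_{j=1}^d\frac{D\psi(u_j)}{\psi(u_j)},
  \qquad
  D\psi(u)=2\int_0^u\psi-u\psi(u).
\end{equation}
For $a\geq0$, the linear map $D$ sends the functions $1$, $u$ and $(u-a)_+$ to
$u$, $0$ and $-a(u-a)_+$.

The splitting rule commutes with dilations, so we may dilate the cube by $8d/h$.
A cell of $\tree_h$ is then split if and only if it has a side longer than $8d$.
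Take
\begin{equation}
  \label{eq:psi}
  \psi(u)=1+u+(u-4d)_+,
  \qquad\text{so that}\qquad
  \frac{D\psi(u)}{\psi(u)}
  =\frac{u}{\psi(u)}-4d\,\frac{(u-4d)_+}{\psi(u)}.
\end{equation}
This ratio is always at most $1$. For $u>8d$ it is at most $1-d$, because
$u-4d\geq u/2$ and $\psi(u)\leq2u$. One long side thus makes the sum
in~\eqref{eq:drift} nonpositive: \emph{no split of $\tree_h$ increases the total
potential on average.}

By induction on $k$, the leaves of $\tree_h$ truncated at depth $k$ have an
expected total potential at most that of the root, which is
$\psi(8d/h)^d\leq(1+16d/h)^d$. Since $\Psi\geq1$, this also bounds the
expectation of their number. This number is one plus the number of interior
nodes of $\tree_h$ of depth less than $k$, so both claims follow by monotone
convergence. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}
\label{sub:proof-rate}

On each leaf cell of $\tree_h$, let $g$ be the value of $f^*$ at the center of
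the cell. Then $|g-f^*|\leq H(\sqrt d\,h/2)^\beta$ everywhere, and
Lemma~\ref{lem:fixed} together with~\eqref{eq:excess} gives
\begin{equation}
  \label{eq:conditional}
  \E[(\wt f_n(x)-f^*(x))^2\,|\,\Pi]
  \leq H^2\Big(\frac{dh^2}{4}\Big)^{\beta}+B^2K(\tree_h)\,\frac{13+\log n}{n}.
\end{equation}
Choose $h=16d\delta$ with $\delta=(\log n/n)^{1/(d+2\beta)}\leq1$. The first
term equals $(64d^3)^\beta H^2\delta^{2\beta}$. By Proposition~\ref{prop:size}
we have $\E[K(\tree_h)]\leq(2/\delta)^d$, and $13+\log n\leq20\log n$ for
$n\geq2$. The second term therefore has expectation at most
$20\cdot2^dB^2\delta^{2\beta}$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

\paragraph{Number of leaves.}
Let $\Psi_s$ be the potential associated with $\psi(u)=1+su$, for $s\geq0$. Here
$D\psi(u)=u$, so~\eqref{eq:drift} reads
\[
  |C|\,\E[\Psi_s(C_0)+\Psi_s(C_1)]=|C|\,\Psi_s(C)+\partial_s\Psi_s(C).
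\]
Let $N_k(C,\lambda)$ be the expected number of leaves when the process starts
from $C$ and is stopped at time $\lambda$ and at depth $k$. We show by induction
on $k$ that $N_k(C,\lambda)\leq\Psi_\lambda(C)$ for all $C$ and $\lambda$. This
is clear for $N_0=1$. Conditioning on the time $s$ left after the first split,
if there is one, gives
\begin{align*}
  N_{k+1}(C,\lambda)
  &\leq e^{-\lambda|C|}+\int_0^\lambda|C|\,e^{-(\lambda-s)|C|}\,
    \E[\Psi_s(C_0)+\Psi_s(C_1)]\,\mathrm ds\\
  &=e^{-\lambda|C|}\Big(1+\int_0^\lambda
    \partial_s\big(e^{s|C|}\Psi_s(C)\big)\,\mathrm ds\Big)
   =\Psi_\lambda(C).
\end{align*}
By monotone convergence, $\Pi_\lambda$ is almost surely finite and
$\E[K(\Pi_\lambda)]\leq(1+\lambda)^d$.

\paragraph{The constant $8$.}
In the setting of Lemma~\ref{lem:fixed}, put
$\Delta=nB^{-2}\big(\E[R(\wt f_n)\,|\,\Pi]-R(g)\big)$. We claim that
$\Delta\leq8K\log n$ for $n\geq2$. By~\eqref{eq:fixed}, this holds whenever
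$(16-8/K)\log2+1\leq7\log n$, hence for $n\geq6$, and for $K=1$ and $n\geq3$.
In the other cases we use $\Delta\leq4n-3$, which holds because $\wh f_1=0$ and
every loss is at most $4B^2$. For $n=2$ this gives $\Delta\leq5\leq8\log2$. For
$3\leq n\leq5$ and $K\geq2$ it gives $\Delta\leq17\leq16\log3\leq8K\log n$.

Finally, apply the claim to $\tree=\Pi_\lambda$, with $g$ of smallest risk among
the functions constant on its leaf cells. Since $R(g)\leq R(g_\lambda)$, taking
expectations yields~\eqref{eq:oracle}. \qed

\end{document}
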